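# Optimal sampling design in private distributed functional data analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax theory for functional data under federated differential privacy treats the observation times as given. For random times, it finds that privacy worsens the nonparametric exponent. We let the investigator choose the times, and optimize jointly over adaptive designs, interactive protocols and estimators. There are $S$ servers with $n$ subjects each, $\epsilon\le1$, and our lower bounds take $\delta$ to be zero or polynomially small.

For curves in a known Hölder ball of order $\alpha>1$, read with i.i.d. sub-Gaussian errors, we determine the minimax risk for the mean function up to constants, including its dependence on $\delta$. With public visit schedules, the federation matches a trusted curator once $n\epsilon^2\ge1$, and local privacy retains the non-private exponent. With randomized schedules that the servers conceal, the rate is the non-private rate at the effective sample size $S\min(n,n^2\epsilon^2)$, up to a factor of at most $\log(1/\delta)$.

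A general equivalence lies behind these rates. In Gaussian regression on any compact design space, private protocols with concealed schedules attain the same Fisher information as classical designs of this effective size, up to constants and a factor $\log(1/\delta)$. The same effective size governs the estimation of covariance functions of Sobolev order at least $3/2$, up to logarithmic factors, for curves with sub-Gaussian increments of Brownian order.

*Keywords:* Covariance function; Differential privacy; Federated learning; Functional mean estimation; Optimal design.

## 1 Introduction

Suppose that $N$ random curves of smoothness $\alpha$ are each read with error at $m$ random times. Their mean can be estimated at the squared-error rate $N^{-1}+(Nm)^{-2\alpha/(2\alpha+1)}$ (Cai and Yuan, 2011). Xue, Lin and Yu (2024) asked what remains of this rate when the curves are held by $S$ servers, $n$ on each, and all communication must be differentially private (Dwork et al., 2006). Their answer contains the term

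$$(Sn^2m\epsilon^2)^{-\alpha/(\alpha+1)} .$$

Cai, Chakraborty and Vuursteen (2024b) obtained the same term over Hölder classes. Cai and Li (2026) showed, under concentrated privacy, that unlimited interaction does not improve it.

This term has two practical implications. Privacy changes the exponent, so no fixed inflation of the sample size compensates for it. Also, a federation is polynomially less accurate than a trusted curator, who would have $S^2$ in place of $S$.

In a planned longitudinal study, however, the investigator decides when subjects are measured. We show that both implications depend on this decision. A server that spreads its readings over the whole interval divides its privacy budget among all the unknown coefficients. A well-designed study uses all the readings of a subject for one local contrast, so that the subject has only one number to protect.

Related work is discussed in Appendix A.

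### 1.1 List of contributions

Write $N=Sn$ and define

$$N_\epsilon=S(n\wedge n^2\epsilon^2),\qquad L=\log(1/\delta).$$

Throughout, $\epsilon\le1$. Our lower bounds require $\delta$ to be zero or polynomially small. They allow any number of rounds, reuse of data, and visit times that depend on earlier readings.

First, we reduce private design to classical design in Gaussian regression on an arbitrary compact space (Section 3). The Fisher information of any private protocol is dominated, in all directions at once, by that of one non-private design with $30mN_\epsilon$ readings. Conversely, at any given parameter, a one-round protocol with concealed schedules attains the information of any design with $mN_\epsilon/(200L)$ readings.

Second, we solve functional mean estimation for Hölder curves of known order $\alpha>1$ with i.i.d. sub-Gaussian errors (Section 4). The upper and lower bounds match up to constants, for both public and concealed schedules. One round of communication suffices. The rates are built from

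$$\rho_0=N_\epsilon^{-1}+(mN_\epsilon)^{-\frac{2\alpha}{2\alpha+1}},\qquad \rho_1=(N^2m\epsilon^2)^{-\frac{\alpha}{\alpha+1}},\qquad \rho_2=(Sn^2m\epsilon^2/L)^{-\frac{2\alpha}{2\alpha+1}},$$

where $\rho_2=\infty$ if $\delta=0$.

Third, we find the minimax rate for the covariance function, up to logarithmic factors, for Sobolev order $\gamma\ge3/2$ and sub-Gaussian curves with increments of Brownian order (Section 5). Here, too, the choice of design restores the non-private exponent.

**Table 1.** Squared-error rates, each to be truncated at one. A dagger marks results that hold up to logarithmic factors.

| Target | Observation times | Rate | Reference |
|---|---|---|---|
| Mean | independent | $N_\epsilon^{-1}+(Nm)^{-\frac{2\alpha}{2\alpha+1}}+(Sn^2m\epsilon^2)^{-\frac{\alpha}{\alpha+1}}$ † | Xue et al. (2024); Cai et al. (2024b) |
| Mean | common grid | $N^{-1}+m^{-2\alpha}+(Sn^2\epsilon^2)^{-\frac{2\alpha}{2\alpha+1}}$ † | Cai et al. (2024b) |
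| Mean | optimal, public | $\rho_0+\rho_1$ | Theorems 3 and 4 |
| Mean | optimal, concealed | $\rho_0+(\rho_1\wedge\rho_2)$ | Theorems 3 and 4 |
| Covariance | independent | at least $(Sn^2m^2\epsilon^2)^{-\frac{\gamma}{\gamma+2}}$ | Proposition 6 |
| Covariance | optimal, concealed, $\delta>0$ | $N_\epsilon^{-1}+(m^2N_\epsilon)^{-\frac{\gamma}{\gamma+1}}$ † | Theorem 5 |

### 1.2 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the order and radius of the smoothness class. The symbol $\lesssim_{\log}$ also hides powers of $\log(2N)$ and, when $\delta>0$, of $L$.

## 2 Differential privacy notions and minimax risks

When the times are chosen during a study, a subject's data must be defined before that choice. Let $\mathcal X$ be a compact metric space of possible times. A *record* is a tuple $(y_1,\dots,y_m)$ of continuous functions on $\mathcal X$. The value $y_j(x)$ is the reading obtained if the subject's $j$th visit takes place at $x$.

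In the statistical model, subject $i$ has the record

$$y_{ij}(x)=F_i(x)+\xi_{ij},\tag{1}$$

where $F_i$ is a random curve and $\xi_{ij}$ is a measurement error. Each visit can be used at most once, at a time denoted by $X_{ij}$. Different visits may share a time.

A *protocol* builds a public transcript $Z$ in finitely many steps. At each step, the current transcript designates a server. That server may carry out some unused visits of its own subjects, and then appends a message. Its choices may depend on the transcript, its own earlier readings and its private random seed. The seeds are independent of each other and of the records. Public randomness is part of $Z$.

**Definition 1 (Federated privacy with design).** A protocol is $(\epsilon,\delta)$-private if

$$\mathbb P(Z\in E\mid D)\le e^\epsilon\,\mathbb P(Z\in E\mid D')+\delta$$

for all events $E$ and all collections of records $D,D'$ that differ in one subject. It has *public schedules* if $Z$ lists every time $X_{ij}$. Otherwise, the schedules are *concealed*.

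The guarantee covers arbitrary records and does not rely on model (1). For a fixed public schedule, it is ordinary user-level privacy for the readings. Algorithm 1 below also meets the definition of Xue et al. (2024), in which a subject's times and readings may all be replaced.

With concealed schedules, the times belong to the server's private randomness. As in amplification by subsampling, the guarantee then requires that they are not disclosed.

For a target $\vartheta(P)$ and a model class $\mathcal P$, define

$$\mathcal R^{\rm con}=\inf\ \sup_{P\in\mathcal P}\mathbb E\|\widehat\vartheta(Z)-\vartheta(P)\|^2 ,$$

where the infimum is over all private protocols and all estimators. Define $\mathcal R^{\rm pub}\ge\mathcal R^{\rm con}$ by allowing only public schedules.

We always assume $0<\epsilon\le1$ and $0\le\delta\le e^{-1}$. The minimax lower bounds also assume

$$\delta\le c_0\{\epsilon/(Nm)\}^8\tag{2}$$

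for a sufficiently small constant $c_0>0$.

## 3 Fisher information under private design

### 3.1 Decoy mechanism

Let $\nu$ be a distribution on a space of labels, where each label specifies how a subject is to be measured. For $\delta>0$, a server proceeds as follows.

1. It privately draws independent labels $a_i\sim\nu$ and measures subject $i$ accordingly.
2. It reduces the readings of subject $i$ to a sign $B_i\in\{-1,1\}$, possibly using independent randomness.
3. It creates a Poisson number of decoys, with mean $M=120L/\epsilon^2$. Each decoy consists of an independent label from $\nu$ and a fair sign.
4. It publishes all the pairs, real and decoy, as an unordered multiset.

**Lemma 1.** The decoy mechanism is $(\epsilon,\delta)$-private.

This is a Poisson version of the privacy blanket of Balle et al. (2019). It applies because the law of a label does not depend on the subject. In particular, the number of decoys does not depend on the size of the label space.

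### 3.2 Equivalence with classical design

In this subsection, $F_i=\mu\in C(\mathcal X)$ and the errors are i.i.d. $N(0,1)$. Let $\mathcal J_\mu(h)$ be the Fisher information of the transcript for $t$, at $t=0$, when the mean is $\mu+th$.

A classical design takes $k$ non-private readings distributed according to a probability measure $\nu$. Its information in the direction $h$ is $k\int h^2\,d\nu$.

**Theorem 2.** Fix $\mu\in C(\mathcal X)$.

1. Let $\delta\le\epsilon^4$. For every $(\epsilon,\delta)$-private protocol, there is a probability measure $\nu$ on $\mathcal X$ such that
$$\mathcal J_\mu(h)\le30\,mN_\epsilon\int h^2\,d\nu\qquad\text{for all }h\in C(\mathcal X).$$
2. Let $\delta>0$. For every probability measure $\nu$ on $\mathcal X$, there is a one-round $(\epsilon,\delta)$-private protocol with concealed schedules, depending on $\mu$ and $\nu$, such that
$$\mathcal J_\mu(h)\ge\frac{mN_\epsilon}{200L}\int h^2\,d\nu\qquad\text{for all }h\in C(\mathcal X).$$

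In a linear model of any dimension, both statements compare information matrices in the positive semidefinite order. Every monotone design criterion therefore has a private optimum between its classical optima at the two stated sample sizes. This includes the A-, D- and E-criteria.

Part 2 is local, since the protocol uses $\mu$. We next give procedures that work uniformly over a nonparametric class and allow the curves to vary between subjects.

## 4 Functional mean estimation

### 4.1 Problem setup

From now on, $\mathcal X=[0,1]$. For $\alpha>1$, put $p=\lceil\alpha\rceil-1$. The Hölder ball $\mathcal H(\alpha,R)$ consists of the functions whose derivatives of orders $0,\dots,p$ are bounded by $R$ and whose $p$th derivative is $(\alpha-p)$-Hölder with constant $R$.

**Assumption 1 (Errors).** The $\xi_{ij}$ are i.i.d., are independent of the curves, and satisfy $\mathbb Ee^{t\xi_{ij}}\le e^{t^2/2}$ for all $t\in\mathbb R$.

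**Assumption 2 (Curves).** The $F_i$ are i.i.d. and belong to $\mathcal H(\alpha,R)$ almost surely, where $\alpha>1$ and $R$ are known.

The target is $\mu=\mathbb EF_i$. The laws of the curves and errors are otherwise unknown.

### 4.2 Burst sampling

We use a basis in which each coefficient is a contrast of a bounded number of point values.

Let $G_j=\{l/(p2^j):0\le l\le p2^j\}$. Let $I_jf$ interpolate $f$ on $G_j$ by a polynomial of degree at most $p$ on each dyadic interval of length $2^{-j}$. Set $I_{-1}=0$, $A_0=G_0$ and $A_j=G_j\setminus G_{j-1}$, so that $A_j$ has $r_j\asymp2^j$ points.

For $a\in A_j$, let $\lambda_a(f)=f(a)-I_{j-1}f(a)$. Let $\varphi_a$ be the level-$j$ piecewise polynomial that equals one at $a$ and zero on the rest of $G_j$. Then

$$I_Jf=\sum_{j\le J}\sum_{a\in A_j}\lambda_a(f)\varphi_a,\qquad \Big\|\sum_{a\in A_j}u_a\varphi_a\Big\|^2\lesssim2^{-j}\sum_{a\in A_j}u_a^2 .\tag{3}$$

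Interpolation reproduces polynomials of degree $p$. Taylor's theorem therefore gives, for $f\in\mathcal H(\alpha,R)$ and $a\in A_j$,

$$|\lambda_a(f)|\le\|f-I_{j-1}f\|_\infty\lesssim2^{-j\alpha}.\tag{4}$$

The interpolation weights come from a finite list of rational numbers. Hence there are integers $q$ and $m_0$, depending only on $p$, such that

$$\lambda_a(f)=\frac1q\sum_{k=1}^{k_a}s_kf(x_k),\qquad s_k\in\{-1,1\},\quad k_a\le m_0 .$$

The points $x_k$ may repeat and lie in an interval of length $2^{1-j}$. For $j\ge1$, the signs sum to zero.

A *burst at $a$* produces a statistic $Y_a$ as follows.

- If $m\ge m_0$, read the subject at $x_1,\dots,x_{k_a}$ and form the contrast above. Do this $\lfloor m/m_0\rfloor$ times, and let $Y_a$ be the average.
- If $m<m_0$, choose $k$ uniformly and take one reading at $x_k$. Let $Y_a$ be this reading multiplied by $s_kk_a/q$.

In both cases, $\mathbb E(Y_a\mid F)=\lambda_a(F)$. For large $m$, the contrast cancels the subject's smooth variation, and replication reduces the error to order $m^{-1/2}$.

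### 4.3 Private functional mean estimation

Fix a smooth odd function $\chi:\mathbb R\to[-1,1]$ with bounded derivatives of all orders, such that $\chi(u)=u$ for $|u|\le1/2$. Given a resolution $J$, define for $a\in A_j$ and $j\le J$

$$\omega_a\propto\frac{(1+j)^{-2}+(1+J-j)^{-2}}{r_j},\qquad \tau_j=C_\tau\Big\{2^{-j\alpha}+\sqrt{\frac{1+J-j}{m}}\Big\}.$$

The weights $\omega_a$ sum to one, and $C_\tau$ is a large constant. A subject with label $a\in A_j$ receives a burst at $a$ and contributes $V=\chi(Y_a/\tau_j)$.

**Algorithm 1 (Public schedules).**

1. List the subjects server by server. Assign the labels $a$ to consecutive blocks of $N_a=\lfloor N\omega_a\rfloor$ subjects, and publish the schedules.
2. For each block that it meets, a server publishes the sum of its contributions to that block, plus independent Laplace noise of scale $2/\epsilon$.
3. Let $\widehat\lambda_a$ be $\tau_j/N_a$ times the total of the messages for block $a$. Output $\widehat\mu=\sum_a\widehat\lambda_a\varphi_a$.

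**Algorithm 2 (Concealed schedules; $n\ge2$, $\delta>0$).**

1. Run Algorithm 1 on $\lfloor n/2\rfloor$ subjects from each server.
2. On the remaining $N'=S\lceil n/2\rceil$ subjects, run the decoy mechanism with $\nu=\omega$ and $\mathbb E(B\mid V)=V$.
3. For each $a$ with $SL\omega_a<1$, replace $\widehat\lambda_a$ by $\tau_j/(N'\omega_a)$ times the sum of the published signs with label $a$. Output $\widehat\mu=\sum_a\widehat\lambda_a\varphi_a$.

**Theorem 3.** Algorithm 1 is $(\epsilon,0)$-private and Algorithm 2 is $(\epsilon,\delta)$-private. Under Assumptions 1 and 2, for all $S,n,m\ge1$,

$$\mathcal R^{\rm pub}\lesssim1\wedge(\rho_0+\rho_1),\qquad \mathcal R^{\rm con}\lesssim1\wedge\{\rho_0+(\rho_1\wedge\rho_2)\}.$$

Each bound $\rho$ is attained with $2^J\asymp\rho^{-1/(2\alpha)}$, or by the zero estimator if $\rho$ exceeds a small constant. When $n=1$ or $\delta=0$, Algorithm 1 serves for both bounds.

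### 4.4 Optimality and minimax lower bounds

**Theorem 4.** Under (2), over the class defined by Assumptions 1 and 2, and for all $S,n,m\ge1$,

$$\mathcal R^{\rm pub}\gtrsim1\wedge(\rho_0+\rho_1),\qquad \mathcal R^{\rm con}\gtrsim1\wedge\{\rho_0+(\rho_1\wedge\rho_2)\}.$$

Thus neither interaction nor adaptive scheduling improves on the two algorithms by more than a constant.

The effect of design is easiest to see at a fixed resolution $r$. For independent times and for both optimal designs, the rate is obtained by minimizing over $r$ an expression of the form

$$r^{-2\alpha}+\frac1{N_\epsilon}+\frac r{mN_\epsilon}+\frac{r}{Sn^2m\epsilon^2}\,\Delta(r).$$

The factor $\Delta(r)$ equals $r$ for independent times, $r/S$ for optimal public schedules, and $(r/S)\wedge L$ for optimal concealed schedules. Three consequences follow.

**Federation is free when $n\epsilon^2\ge1$.** In this case $N_\epsilon=N$. The order of $\mathcal R^{\rm pub}$ is then the same as for a single server holding all $N$ subjects.

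**Local privacy retains the classical exponent.** For $n=1$, the term $\rho_1$ is dominated, and the rate is

$$1\wedge\big\{(N\epsilon^2)^{-1}+(Nm\epsilon^2)^{-2\alpha/(2\alpha+1)}\big\}.$$

For fixed $\epsilon$, this is the non-private rate. With $\alpha=2$ and fixed $m$, design improves $N^{-2/3}$ to $N^{-4/5}$.

**With few servers, both concealment and $\delta>0$ are needed.** Take $S=m=1$ and $\epsilon=n^{-1/2}$. The rate is $n^{-\alpha/(\alpha+1)}$ if the schedules are public or if $\delta=0$. With concealment and polynomially small $\delta>0$, it becomes $(n/\log n)^{-2\alpha/(2\alpha+1)}$.

## 5 Covariance function estimation

We now estimate $K(x,x')=\operatorname{Cov}\{F_i(x),F_i(x')\}$ in $L^2([0,1]^2)$. The mean is unknown and $m\ge2$. The following condition replaces Assumption 2.

**Assumption 3.** The $F_i$ are i.i.d. and continuous, and for all $x,x'$,

$$\|F_i(x)\|_{\psi_2}\le R,\qquad\|F_i(x)-F_i(x')\|_{\psi_2}\le R|x-x'|^{1/2}.$$

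The kernel $K$ has norm at most $R$ in the Sobolev space $H^\gamma([0,1]^2)$. Both $\gamma\ge3/2$ and $R$ are known.

Each subject now receives two bursts and contributes their product. Put

$$\rho_K=N_\epsilon^{-1}+(m^2N_\epsilon)^{-\gamma/(\gamma+1)}.$$

**Theorem 5.** Over the class defined by Assumptions 1 and 3, the following hold.

1. If $\delta>0$, then $\mathcal R^{\rm con}\lesssim_{\log}1\wedge\rho_K$. If $n=1$, then $\mathcal R^{\rm pub}\lesssim_{\log}1\wedge\rho_K$, even for $\delta=0$.
2. Under (2), $\mathcal R^{\rm con}\gtrsim1\wedge\rho_K$.

For comparison, we give lower bounds for independent times over the same classes.

**Proposition 6.** Suppose that the times are i.i.d. uniform and that the protected record is the list of a subject's times and readings. Under (2), every interactive private protocol has worst-case risk at least

- $c\{1\wedge(Sn^2m\epsilon^2)^{-\alpha/(\alpha+1)}\}$ for the mean, under Assumptions 1 and 2;
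- $c\{1\wedge(Sn^2m^2\epsilon^2)^{-\gamma/(\gamma+2)}\}$ for the covariance, under Assumptions 1 and 3.

The first bound is the known term, here for approximate privacy with data reuse. The second shows the gain from design for covariances. With $\gamma=2$, $n=1$ and fixed $m$ and $\epsilon$, the risk falls from at least $N^{-1/2}$ to $N^{-2/3}$, up to logarithms.

## 6 Conclusions

For the problems studied here, the loss of exponent under privacy can be avoided by choosing the observation times. With many servers, it suffices to assign different local contrasts to different servers. With few servers, concealed random assignment achieves the same result, at a cost of at most $\log(1/\delta)$.

These conclusions require control over the schedule and independent errors across replicated readings. They do not apply to data already collected at uncontrolled times. We have also assumed equal server sizes and known smoothness. Removing these assumptions, and determining the logarithmic factors in Theorem 5, remain open.

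# Appendices

## A Connections with relevant literature

**Private functional data.** The closest works are Xue et al. (2024), Cai et al. (2024b) and Cai and Li (2026). The first treats independent times and Sobolev curves. The second compares independent times with a common grid for Hölder curves. The third extends the lower bounds to arbitrary interaction under concentrated privacy, and has a matrix version for servers that are informative in different directions. All three fix the sampling law, whereas we optimize over it.

**Design and covariance estimation.** Design measures are classical (Kiefer, 1959), and Ji and Müller (2017) study non-private designs for functional data. The basis in Section 4.2 is a standard hierarchical interpolation basis; compare Donoho (1992). Yan and Yao (2026) establish the non-private two-dimensional covariance rate, which has the form of $\rho_K$ with $N$ in place of $N_\epsilon$.

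**Mechanisms.** Assigning users to coordinates is a familiar device in local privacy. In our setting, a subject assigned to one coordinate also concentrates its measurements there, which produces the gain. Lemma 1 follows Balle et al. (2019). Amplification from hidden random assignments also appears in Balle et al. (2020) and Chen et al. (2023).

**Lower bounds.** Lemmas 10 and 11 use the score attack of Cai, Wang and Zhang (2023), its Fisher information form in Cai et al. (2024a), and a decomposition over servers as in Cai and Li (2026). The first step of Lemma 8 is a version of a lemma of Karwa and Vadhan (2018). Steinke and Ullman (2016) obtained the sharp dependence on $\log(1/\delta)$ for marginals in the central model by a different argument.

## B Technical details for Section 3

### B.1 Proof of Lemma 1

The other subjects' pairs are independent of the changed subject and of the decoys. Adding them is post-processing, so we omit them.

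Let $\bar\nu$ be the law of a decoy, and let $\Pi$ be a Poisson process with intensity $M\bar\nu$. For any record, the subject's pair has a density $f$ with respect to $\bar\nu$, with $0\le f\le2$. By the Mecke formula, $\Pi$ together with this pair has density $M^{-1}\sum_{z\in\Pi}f(z)$ with respect to the law of $\Pi$.

For two records with densities $f$ and $f'$, put $w=f-e^\epsilon f'$. We must show that

$$M^{-1}\,\mathbb E\Big(\sum_{z\in\Pi}w(z)\Big)_+\le\delta .$$

We have $\int w\,d\bar\nu\le-\epsilon$ and $w^2\le30$. Take $t=\epsilon/60$. Use $x_+\le e^{tx}/t$, together with $e^x-1\le x+x^2$ for $|x|\le1$. The left side is then at most

$$\frac1{Mt}\exp\{M(-t\epsilon+30t^2)\}=\frac{\epsilon}{2L}\,\delta\le\delta.\qquad\square$$

### B.2 Proof of Theorem 2

The scheduling rules do not depend on the parameter. The score of the whole history in direction $h$ is therefore $\sum\xi_{ij}h(X_{ij})$, summed over the visits used. The score of the transcript is

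$$\mathcal Uh=\mathbb E\Big\{\sum\xi_{ij}h(X_{ij})\,\Big|\,Z\Big\}.$$

This map is linear in $h$, and $\mathcal J_\mu(h)=\mathbb E(\mathcal Uh)^2$.

**Part 1.** Let $\|h\|_\infty\le1$. The summands above are martingale differences, so $\mathcal J_\mu(h)\le Nm$.

For a second bound, give the protocol the records

$$y_{ij}(x)=\mu(x)+h(x)W_{ij}+\sqrt{1-h(x)^2}\;W'_{ij},\tag{5}$$

where $W_{ij}\sim N(t,1)$ and $W'_{ij}\sim N(0,1)$ are all independent. By Lemma 9(b), the transcript has its usual law under the mean $\mu+th$.

The entire record now depends on $t$ only through $m$ Gaussian variables, whatever the design. Their score is $N(0,m)$. Lemma 11, with $\lambda=m$, $\kappa=\sqrt3\,m$ and $\delta\le\epsilon^4$, gives $\mathcal J_\mu(h)\le18Sn^2\epsilon^2m$. Thus $\mathcal U:C(\mathcal X)\to L^2(\mathbb P)$ has squared norm at most $18mN_\epsilon$.

We now apply the little Grothendieck theorem (Pisier, 2012, Section 5). It states that, for any bounded linear map $\mathcal U$ from real $C(\mathcal X)$ to a Hilbert space, there is a probability measure $\nu$ such that

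$$\|\mathcal Uh\|^2\le\frac\pi2\,\|\mathcal U\|_{\rm op}^2\int h^2\,d\nu\qquad\text{for all }h.$$

Since $9\pi<30$, part 1 follows.

**Part 2.** Run the decoy mechanism with labels $a_i\sim\nu$. Take all $m$ readings at $a_i$, and let $B_i$ be the sign of their average minus $\mu(a_i)$.

Let $T$ be the sum of $h(a)B$ over all published pairs. Under $\mu$,

$$\mathbb ET^2=S(n+M)\int h^2d\nu,\qquad \mathbb E(T\,\mathcal Uh)=N\sqrt{2m/\pi}\int h^2d\nu .$$

The Cauchy–Schwarz inequality gives

$$\mathcal J_\mu(h)\ge\frac{2mSn^2}{\pi(n+M)}\int h^2d\nu .$$

Finally, $n+M\le121L(n\vee\epsilon^{-2})$. $\square$

## C Technical details for Section 4

### C.1 Proof of Theorem 3

**Lemma 7.** If $C_\tau$ is large enough, a subject with label $a\in A_j$ satisfies

$$|\tau_j\mathbb EV-\lambda_a(\mu)|\lesssim2^{-J\alpha}2^{-(J-j)}.$$

*Proof.* Put $e_j=\exp(-cm\tau_j^2)$, where $c$ is small and does not depend on $C_\tau$. For large $C_\tau$, we have $e_j\le2^{-(\alpha+1)(J-j)}$. It therefore suffices to prove

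$$|\tau_j\mathbb E(V\mid F)-\lambda_a(F)|\lesssim2^{-j\alpha}e_j.\tag{6}$$

Suppose first that $m\ge m_0$. Then $Y_a=\lambda_a(F)+\zeta$, where $\zeta$ is centered, independent of $F$ and sub-Gaussian with variance proxy $C/m$. By (4), $|\lambda_a(F)|\le\tau_j/4$ for large $C_\tau$. Define

$$g(v)=\tau_j\mathbb E\chi\{(v+\zeta)/\tau_j\}-v .$$

For $|v|\le\tau_j/4$, only the event $|\zeta|>\tau_j/4$ contributes to $g(v)$ or $g'(v)$. Hence $|g(v)|+|g'(v)|\lesssim e_j$, which proves (6) for $j=0$.

For $j\ge1$, the signs in the contrast sum to zero. So $\zeta$ is a multiple of a sum of differences of i.i.d. errors, and is symmetric. Since $\chi$ is odd, $g(0)=0$. Thus $|g(\lambda_a(F))|\lesssim|\lambda_a(F)|e_j$, and (4) gives (6).

Suppose next that $m<m_0$. Put $t=q\tau_j/k_a$ and $g(v)=t\,\mathbb E\chi\{(v+\xi)/t\}-v$. Since $\chi$ is odd, the difference in (6) equals $\lambda_a(g\circ F)$.

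For large $C_\tau$, we have $t\ge4R\vee1$. The same tail argument bounds $g$ and its first $p+1$ derivatives by $Ce_j$ on $[-R,R]$. By the chain rule, $g\circ F\in\mathcal H(\alpha,Ce_j)$. Applying (4) to $(g\circ F)/e_j$ proves (6). $\square$

**Privacy.** In Algorithm 1, the times are independent of the records. One subject changes only one sum, by at most two, so the Laplace noise gives $(\epsilon,0)$-privacy. In Algorithm 2, each subject enters only one of the two mechanisms, and Lemma 1 covers the second.

**Choice of resolution.** Let $\rho$ be the claimed bound. If $\rho$ exceeds a small constant, the zero estimator suffices. Otherwise $N\ge1/\rho$ is large, and

$$r:=2^J\asymp\rho^{-1/(2\alpha)}\le\sqrt N .$$

Since $\omega_a\gtrsim1/r$, every block is nonempty and $N_a\asymp N\omega_a$.

**Variances.** Block $a$ meets at most $N_a/n+2$ servers. Thus Algorithm 1 satisfies

$$\operatorname{Var}(\widehat\lambda_a)\le\tau_j^2\Big\{\frac1{N_a}+\frac{8(N_a/n+2)}{N_a^2\epsilon^2}\Big\}\lesssim\tau_j^2\Big\{\frac1{N_\epsilon\omega_a}+\frac1{N^2\epsilon^2\omega_a^2}\Big\}.\tag{7}$$

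The estimator in step 3 of Algorithm 2 has the same mean, $\tau_j\mathbb EV$. Its variance is at most

$$\frac{\tau_j^2(N'+SM)}{N'^2\omega_a}\lesssim\tau_j^2\Big\{\frac1{N\omega_a}+\frac L{Sn^2\epsilon^2\omega_a}\Big\}.\tag{8}$$

The rule $SL\omega_a<1$ selects the smaller of the last terms in (7) and (8).

**Summation over levels.** By (3), (4), Lemma 7 and Minkowski's inequality,

$$(\mathbb E\|\widehat\mu-\mu\|^2)^{1/2}\lesssim r^{-\alpha}+\sum_{j\le J}\max_{a\in A_j}\operatorname{Var}(\widehat\lambda_a)^{1/2}.$$

Write $\omega_{(j)}$ for the common weight at level $j$. Since $\alpha>1$, for $u\in\{1/2,1\}$,

$$\sum_j2^{-j\alpha}\omega_{(j)}^{-u}\lesssim1,\qquad\sum_j\sqrt{1+J-j}\;\omega_{(j)}^{-u}\lesssim r^u .$$

Split $\tau_j$ into its two summands. Use the bound from (7) for the first. For the second, Algorithm 2 may use either (7) or (8). Since $N^2\epsilon^2\ge N_\epsilon$, its risk is at most a constant times

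$$r^{-2\alpha}+\frac1{N_\epsilon}+\frac r{mN_\epsilon}+\min\Big\{\frac{r^2}{N^2m\epsilon^2},\frac{rL}{Sn^2m\epsilon^2}\Big\}.$$

For Algorithm 1, the minimum is replaced by its first entry. Our choice of $r$ makes every term $O(\rho)$.

When $n=1$, the first entry is $O\{r/(mN_\epsilon)\}$, because $r\lesssim N$. Algorithm 1 then attains $1\wedge\rho_0$. $\square$

### C.2 Proof of Theorem 4

All constructions use $N(0,1)$ errors. We first bound the divergence between the transcript laws $Q_\mu$ arising from deterministic curves $F_i=\mu$.

**Lemma 8.** Assume (2). Suppose that $\|\mu-\mu'\|_\infty\le t$, where $0<t\le1$, and that $\eta:=n\epsilon t\sqrt m/2\le L/4$. Then

$$\mathrm{KL}(Q_\mu\,\|\,Q_{\mu'})\le4S\eta+3c_0^{1/4}.$$

*Proof.* Use the records (5) with $h=(\mu'-\mu)/t$. The two means correspond to the laws $P=N(0,I_m)$ and $P'=N(t\mathbf 1,I_m)$ for $W_i$. Their total variation distance is at most $t\sqrt m/2$.

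Write $Q=Q_\mu$. Let $Q^{(s)}$ be the transcript law when only server $s$ switches to $P'$.

Fix an event $E$. Let $g(u)$ be its probability when the subjects of server $s$ have law $(1-u)P'+uP$ and all others have law $P$. By privacy, the conditional probability of $E$ given any one $W_i$ has oscillation at most $2\epsilon g(u)+\delta$. Differentiating the product measure gives

$$g'(u)\le(\eta/\epsilon)\{2\epsilon g(u)+\delta\}.$$

Integrating, we obtain

$$Q(E)\le e^{2\eta}Q^{(s)}(E)+(e^{2\eta}-1)\delta/(2\epsilon).$$

Put $\ell_s=\log(dQ/dQ^{(s)})$ and take $E=\{\ell_s>4\eta\}$. Then $Q^{(s)}(E)\le e^{-4\eta}Q(E)$, so

$$Q(\ell_s>4\eta)\le e^{2\eta}\delta/(2\epsilon)\le\sqrt\delta/\epsilon .$$

Data processing for the chi-squared divergence gives $\mathbb E_Qe^{\ell_s}\le e^{nmt^2}$. Hence $(\ell_s)_+$ has $L^2(Q)$ norm at most $3nm$. By the Cauchy–Schwarz inequality,

$$\mathbb E_Q\ell_s\le4\eta+3nm\,\delta^{1/4}\epsilon^{-1/2}.$$

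Let $\Lambda_s$ be the likelihood ratio of $P'^{\otimes n}$ to $P^{\otimes n}$ at server $s$. By Lemma 9(a),

$$\frac{dQ_{\mu'}}{dQ}=\mathbb E\Big(\prod_s\Lambda_s\,\Big|\,Z\Big)=\prod_s\mathbb E(\Lambda_s\mid Z)=\exp\Big(-\sum_s\ell_s\Big).$$

Summing the bounds on $\mathbb E_Q\ell_s$ and using (2) proves the lemma. $\square$

**Step 1: The term $N_\epsilon^{-1}$.** Let $F_i$ be the constant function $cB_i$, where $B_i$ is Bernoulli with parameter $\theta\in[1/8,3/8]$. The score is bounded. Data processing and Lemma 11 bound the information in the transcript by $CN_\epsilon$. Lemma 12 then gives the lower bound $c(1\wedge N_\epsilon^{-1})$.

**Step 2: Construction of a class of distributions.** Fix a smooth nonzero function $\phi$ supported in $(0,1)$, with $0\le\phi\le1$. For an integer $r\ge1$, let $\phi_k(x)=\phi(rx-k+1)$ and

$$F_i=\mu_\theta=\sum_{k=1}^r\theta_k\phi_k,\qquad\theta\in[-b,b]^r,\qquad b=c_1r^{-\alpha}.$$

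For small $c_1$, these functions belong to $\mathcal H(\alpha,R)$. Projection turns any $\widehat\mu$ into an estimator $\widehat\theta\in[-b,b]^r$ with

$$\|\widehat\mu-\mu_\theta\|^2\gtrsim|\widehat\theta-\theta|^2/r .$$

In each remaining step, we choose $r$ and a prior under which $\mathbb E|\widehat\theta-\theta|^2\gtrsim rb^2$. This gives a risk of order at least $r^{-2\alpha}$.

**Step 3: The second term of $\rho_0$.** Since $\sum_k\phi_k^2\le1$, Theorem 2 bounds the trace of the information matrix by $30mN_\epsilon$. Take $r=\lceil(mN_\epsilon)^{1/(2\alpha+1)}\rceil$. The trace is then $O(r/b^2)$, and Lemma 12 gives the required bound.

**Step 4: The term $\rho_1\wedge\rho_2$.** Take

$$r=\Big\lceil(N^2m\epsilon^2)^{\frac1{2\alpha+2}}\vee(Sn^2m\epsilon^2/L)^{\frac1{2\alpha+1}}\Big\rceil,\qquad\eta_0=n\epsilon b\sqrt m .$$

Then $S\eta_0\le c_1r$ and $S\eta_0^2/L\le c_1^2r$.

We build the prior from increments small enough for Lemma 8. Let $T=1\vee\lceil(4\eta_0/L)^2\rceil$, and draw $g_1,\dots,g_T$ independently and uniformly from $\{-1,1\}^r$. Define $\theta_k/b$ as $T^{-1/2}\sum_lg_{lk}$, truncated to $[-1,1]$. The coordinates of $\theta$ are independent, and the Paley–Zygmund inequality gives $\operatorname{Var}(\theta_k)\ge b^2/24$.

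Changing one vector $g_l$ moves $\mu_\theta$ by at most $2b/\sqrt T$ in the supremum norm. So Lemma 8 applies with $\eta=\eta_0/\sqrt T\le L/4$.

Write $I$ for mutual information and $g_{-l}$ for all the vectors except $g_l$. Independence, the chain rule and convexity of the divergence give

$$\sum_kI(\theta_k;Z)\le I(\theta;Z)\le\sum_{l=1}^TI(g_l;Z\mid g_{-l})\le4S\eta_0\sqrt T+3c_0^{1/4}T .$$

Since $T\le1+16\eta_0^2/L^2$, the right side is at most $C(c_1+c_0^{1/4})r$, with an absolute constant $C$.

If $\widehat\theta_k$ were independent of $\theta_k$, its risk would be at least $b^2/24$. The loss is at most $4b^2$, so Pinsker's inequality yields

$$\mathbb E(\widehat\theta_k-\theta_k)^2\ge b^2/24-4b^2\sqrt{I(\theta_k;Z)/2}.$$

Sum over $k$ and use concavity of the square root. For small $c_0$ and $c_1$, the total is at least $rb^2/48$.

**Step 5: The term $\rho_1$ for public schedules.** Take $r=\lceil(N^2m\epsilon^2)^{1/(2\alpha+2)}\rceil$ and the product prior of Lemma 12. Let $\mathsf S$ be the score of the whole history. Then

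$$\langle\widehat\theta-\theta,\mathsf S\rangle=\sum_i\langle v_i,\xi_i\rangle,\qquad v_{ij}=(\mu_{\widehat\theta}-\mu_\theta)(X_{ij}),$$

where $v_{ij}=0$ for an unused visit. We have $|v_i|\le2b\sqrt m$. Because the times are public, $v_i$ is a function of $Z$ for each fixed $\theta$.

Use the records (1) and apply Lemma 10 with $W_i=\xi_i$. Under the product law, $\langle v_i,\xi_i\rangle$ is centered, with standard deviation at most $2b\sqrt m$. Under either law, its $L^2$ norm is at most $2bm$. Thus, by (2),

$$\mathbb E_\theta\langle v_i,\xi_i\rangle\le4\epsilon b\sqrt m+4bm\sqrt\delta\le8\epsilon b\sqrt m .$$

Identity (10) now gives

$$r\le8N\epsilon b\sqrt m+\frac{\pi\sqrt r}{b}\big(\mathbb E|\widehat\theta-\theta|^2\big)^{1/2}.$$

The first term is at most $8c_1r\le r/2$. Hence $\mathbb E|\widehat\theta-\theta|^2\ge rb^2/(4\pi^2)$.

Steps 1, 3 and 4 prove the bound on $\mathcal R^{\rm con}$. Steps 1, 3 and 5 prove the bound on $\mathcal R^{\rm pub}$. $\square$

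## D Technical details for Section 5

### D.1 Proof of Theorem 5, upper bound

We may assume that $\rho_K$ is below a small constant. Use the basis of Section 4.2 with $p=\lceil\gamma\rceil-1$, and take $r=2^J\asymp\rho_K^{-1/(2\gamma)}\le N^{1/3}$.

Tensor interpolation reproduces polynomials of degree $p$, and $\gamma>1$. The Bramble–Hilbert lemma (Dupont and Scott, 1980) therefore gives

$$\|K-(I_J\otimes I_J)K\|\lesssim r^{-\gamma}.$$

Moreover,

$$(I_J\otimes I_J)K=\sum_{a,a'}\mathbb E\{\lambda_a(F)\lambda_{a'}(F)\}\,\varphi_a\otimes\varphi_{a'}-I_J\mu\otimes I_J\mu .$$

Use the pairs $(a,a')\in A_j\times A_{j'}$ as labels. A subject with such a label receives two independent bursts, with at most $\lfloor m/2\rfloor$ visits each. Their product has mean $\mathbb E\{\lambda_a(F)\lambda_{a'}(F)\}$.

To estimate $I_J\mu$, add labels $(a,\varnothing)$, for which the second factor is one. Treat $\varnothing$ as an extra level with one element. Give equal total weight to each pair of levels, divided equally among its labels. Thus

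$$\omega_{aa'}\asymp\{(J+2)^2r_jr_{j'}\}^{-1}.$$

For $j\ge1$, the contrast has signs summing to zero and nodes within distance $2^{1-j}$ of each other. Assumptions 1 and 3 therefore give, at every level,

$$\|Y_a\|_{\psi_2}\lesssim\sigma_j:=2^{-j/2}+m^{-1/2}.$$

Put $\sigma_\varnothing=1$. Apply $\chi$ to the product of the two factors at the scale $\tau=C\sigma_j\sigma_{j'}\log N$. The product is sub-exponential, so the resulting bias is $O(1/N)$.

Run the decoy mechanism on all subjects. As in (8), each estimated coefficient has variance $O\{\tau^2L/(N_\epsilon\omega_{aa'})\}$.

If $n=1$, we may instead use the blocks of Algorithm 1. They are nonempty because $r^2(J+2)^2$ is much smaller than $N$. In that case, (7) gives the variance $O\{\tau^2/(N_\epsilon\omega_{aa'})\}$.

Now apply (3) in each variable, and note that $\sigma_j2^{j/2}\le1+\sqrt{r/m}$. Both the second-moment expansion and $I_J\mu$ are estimated with squared error

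$$\lesssim_{\log}(1+r^2/m^2)/N_\epsilon .$$

Project the estimate of $I_J\mu$ onto an $L^2$ ball of constant radius that contains $I_J\mu$. On this ball, $f\mapsto f\otimes f$ is Lipschitz. Subtracting the tensor square gives an estimator of $K$ with risk

$$\lesssim_{\log}r^{-2\gamma}+(1+r^2/m^2)/N_\epsilon\lesssim\rho_K.\qquad\square$$

### D.2 Proof of Theorem 5, lower bound

The Bernoulli curves in Step 1 of Section C.2 have $K=c^2\theta(1-\theta)$. This is a bi-Lipschitz function of $\theta\in[1/8,3/8]$, which gives the term $1\wedge N_\epsilon^{-1}$.

**Step 1: Construction.** Use $2r$ disjoint bumps, collected in $\Phi=(\phi_1,\dots,\phi_{2r})^\top$. Put $b=c_1r^{-\gamma}$. For an $r\times r$ matrix $\Theta$ with $\|\Theta\|_{\rm op}\le5b\sqrt r$, let

$$F_i=\langle v_i,\Phi\rangle,\qquad v_i\sim N(0,\Sigma),\qquad\Sigma=10b\sqrt r\,I_{2r}+\begin{pmatrix}0&\Theta\\\Theta^\top&0\end{pmatrix}.$$

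We index the entries of $\Theta$ by pairs $k\le r<l$.

Since $\gamma\ge3/2$, we have $\|\Sigma\|_{\rm op}\le15c_1/r$. Also, $|\Phi(x)-\Phi(x')|^2\lesssim r|x-x'|$. Hence the conditions on the curves hold for small $c_1$.

Disjointness of the supports, and interpolation between integer Sobolev orders, give $\|K\|_{H^\gamma}\lesssim r^{\gamma-1}|\Sigma|\lesssim c_1$. Thus Assumption 3 holds. Any estimator of $K$ yields an estimator $\widehat\Theta$ with

$$\|\widehat K-K\|^2\gtrsim|\widehat\Theta-\Theta|^2/r^2 .$$

**Step 2: The prior.** Let $g$ be the density of a matrix with i.i.d. $N(0,b^2)$ entries. Let $\psi$ equal one on $[0,4]$, vanish on $[5,\infty)$, and be linear in between. Take

$$\varpi(\Theta)\propto g(\Theta)\,\psi^2\big(\|\Theta\|_{\rm op}/(b\sqrt r)\big).$$

Under $g$, $\mathbb E\|\Theta\|_{\rm op}\le2b\sqrt r$, so the normalizing integral is at least $1/2$. The operator norm is 1-Lipschitz. Consequently, $\mathcal I(\varpi)=4\int|\nabla\sqrt\varpi|^2\lesssim r^2/b^2$.

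By Lemma 12,

$$\sup_\Theta\operatorname{tr}\mathcal J(\Theta)\lesssim r^{2\gamma+2}\quad\Longrightarrow\quad\mathbb E\|\widehat K-K\|^2\gtrsim r^{-2\gamma}.\tag{9}$$

Take $r=\lceil(m^2N_\epsilon)^{1/(2\gamma+2)}\rceil$. It remains to prove that $\operatorname{tr}\mathcal J\lesssim m^2N_\epsilon$.

**Step 3: The private bound.** Let $W_{ij}=v_i+\zeta_{ij}$, with independent $\zeta_{ij}\sim N(0,I_{2r})$. By Lemma 9(b), we may use the records

$$y_{ij}(x)=\langle\Phi(x),W_{ij}\rangle+\sqrt{1-|\Phi(x)|^2}\;W'_{ij},$$

with independent standard normal $W'_{ij}$.

The average $\bar W_i$ is sufficient for $\Theta$. It has law $N(0,\Omega^{-1})$, where $\Omega=(\Sigma+I_{2r}/m)^{-1}\preceq mI_{2r}$. Its score has entries

$$(\Omega\bar W_i)_k(\Omega\bar W_i)_l-\Omega_{kl}.$$

The variance of this score in a direction $H$ is $\tfrac12\operatorname{tr}\{(\Omega\widetilde H)^2\}\le m^2|H|^2$, where $\widetilde H$ is the symmetric matrix with off-diagonal blocks $H$ and $H^\top$. The norm of the score is $O(rm)$ in $L^4$.

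Lemma 11 applies with $\lambda=m^2$ and $\kappa\lesssim r^2m^2$. Since $r\lesssim Nm$, it gives $\operatorname{tr}\mathcal J\lesssim Sn^2\epsilon^2m^2$.

**Step 4: The non-private bound.** Return to the records (1), and denote the readings by $Y_{ij}$. Put

$$u_i=\sum_jY_{ij}\Phi(X_{ij}),\qquad D_i=\sum_j\Phi(X_{ij})\Phi(X_{ij})^\top .$$

Each $D_i$ is diagonal. Relative to zero curves, the likelihood of the history is

$$\prod_i\mathbb E_{v\sim N(0,\Sigma)}\exp\big(\langle u_i,v\rangle-v^\top D_iv/2\big).$$

The derivative of the Gaussian density in $\Theta_{kl}$ equals its mixed derivative in $v_k$ and $v_l$. Integrating by parts twice shows that the score of the history is the conditional expectation, given the history, of

$$\Big(\sum_i\Gamma_{ik}\Gamma_{il}\Big)_{k\le r<l},\qquad \Gamma_i=u_i-D_iv_i=\sum_j\xi_{ij}\Phi(X_{ij}).$$

Since $\phi_k\phi_l=0$, this matrix evolves as a martingale as the visits take place. At visit $(i,j)$, its increment has squared norm at most $\xi_{ij}^2$ times the current value of $|\Gamma_i|^2$. That product has expectation at most $m$.

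There are at most $Nm$ visits, so $\operatorname{tr}\mathcal J\le Nm^2$. Together with Step 3 and (9), this completes the proof. $\square$

### D.3 Proof of Proposition 6

We apply Lemma 11 with $W_i$ equal to the list of times and readings of subject $i$.

For the mean, use the family in Step 2 of Section C.2. One subject's score has coordinates $\sum_j\xi_{ij}\phi_k(X_{ij})$. We may take $\lambda=m/r$ and $\kappa\lesssim m$. With $r=\lceil(Sn^2m\epsilon^2)^{1/(2\alpha+2)}\rceil$, the trace of the information is $O(r^{2\alpha+1})$. Lemma 12 gives the first bound.

For the covariance, use the family in Section D.2. One subject's score is a conditional expectation of $(\Gamma_{ik}\Gamma_{il})_{k\le r<l}$. For any direction $H$,

$$\sum_{k,l}H_{kl}\Gamma_{ik}\Gamma_{il}=\sum_{j\ne j'}\xi_{ij}\xi_{ij'}\sum_{k,l}H_{kl}\phi_k(X_{ij})\phi_l(X_{ij'}).$$

With independent uniform times, this has second moment at most $m^2|H|^2/r^2$. Given the times, $\Gamma_i$ is Gaussian with covariance trace at most $m$. We may therefore take $\lambda=m^2/r^2$ and $\kappa\lesssim m^2$.

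With $r=\lceil(Sn^2m^2\epsilon^2)^{1/(2\gamma+4)}\rceil$, the trace is $O(r^{2\gamma+2})$, and (9) gives the second bound. In both cases $r\lesssim Nm$, so the last assertion of Lemma 11 applies. $\square$

## E Technical lemmas

In Lemmas 9(a), 10 and 11, the record of subject $i$ is a fixed function of a random element $W_i$, and these elements are independent. Auxiliary variables whose law does not depend on the parameter are included in $W_i$.

**Lemma 9.**

(a) The collections of the $W_i$ held by different servers are conditionally independent given $Z$.

(b) Let $e:\mathcal X\to\mathbb R^d$ be continuous, with $|e(x)|=1$. Let $\zeta_{ij}\sim N(0,I_d)$ be independent of each other and of the curves. The records $F_i(x)+\langle e(x),\zeta_{ij}\rangle$ give the same transcript law as (1) with $N(0,1)$ errors.

*Proof.* (a) Include each server's seed in its state. The states are initially independent. Given the current transcript, the next message is a function of one state. Conditioning on that message therefore preserves independence, and induction proves the claim.

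(b) The vector $\zeta_{ij}$ is unused before visit $(i,j)$. Given the curves, the seeds and all earlier readings, $\langle e(X_{ij}),\zeta_{ij}\rangle$ is standard normal. The successive readings thus have the same conditional laws in both models. $\square$

**Lemma 10.** For a private protocol, let $P_1$ be the law of $(Z,W_i)$ and let $P_0$ be the product of its marginals. For any $f$ that is square integrable under both laws,

$$|P_1f-P_0f|\le2\epsilon P_0|f|+\sqrt\delta\,\big\{(P_0f^2)^{1/2}+(P_1f^2)^{1/2}\big\}.$$

*Proof.* Replace $W_i$ by an independent copy in the protocol. Privacy gives $P_1(E)\le e^\epsilon P_0(E)+\delta$ for every $E$, and the same inequality with the indices exchanged. The densities of the two laws satisfy

$$|p_1-p_0|\le(e^\epsilon-1)p_0+(p_1-e^\epsilon p_0)_++(p_0-e^\epsilon p_1)_+ .$$

Each of the last two terms has mass at most $\delta$. They are bounded by $p_1$ and $p_0$, respectively. Apply the Cauchy–Schwarz inequality to each, and use $e^\epsilon-1\le2\epsilon$. $\square$

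**Lemma 11.** Suppose that the $W_i$ are i.i.d. from a regular parametric family. Let their scores $\mathsf s_i$ satisfy $\mathbb E\mathsf s_i\mathsf s_i^\top\preceq\lambda I$ and $\mathbb E|\mathsf s_i|^4\le\kappa^2$. Then the information matrix of any private transcript satisfies

$$\operatorname{tr}\mathcal J\le S\big(4n^2\epsilon^2\lambda+8n^{3/2}\kappa\sqrt\delta\big).$$

In particular, if (2) holds and $\kappa\lesssim(Nm)^2\lambda$, then $\operatorname{tr}\mathcal J\lesssim Sn^2\epsilon^2\lambda$.

*Proof.* Let $T_s=\mathbb E(\sum_{i\in s}\mathsf s_i\mid Z)$, where the sum is over the subjects of server $s$. The score of the transcript is $\sum_sT_s$. By Lemma 9(a), for $s\ne s'$,

$$\mathbb E\langle T_s,T_{s'}\rangle=\mathbb E\Big\langle\sum_{i\in s}\mathsf s_i,\sum_{i\in s'}\mathsf s_i\Big\rangle=0 .$$

Thus $\operatorname{tr}\mathcal J=\sum_s\mathbb E|T_s|^2$. Also, $\mathbb E|T_s|^2=\sum_{i\in s}\mathbb E\langle T_s,\mathsf s_i\rangle$.

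Apply Lemma 10 to $f=\langle T_s,\mathsf s_i\rangle$. We have $P_0f=0$ and $P_0|f|\le(\lambda\mathbb E|T_s|^2)^{1/2}$. Since $\mathbb E|T_s|^4\le3n^2\kappa^2$, both $L^2$ norms of $f$ are at most $2\sqrt n\,\kappa$. Therefore

$$\mathbb E|T_s|^2\le2n\epsilon(\lambda\mathbb E|T_s|^2)^{1/2}+4n^{3/2}\kappa\sqrt\delta .$$

Solving this inequality and summing over the servers proves the lemma. $\square$

**Lemma 12 (van Trees; Gill and Levit, 1995).** Consider a regular model with parameter $\theta\in\mathbb R^d$, score $\mathsf S$ and information $\mathcal J(\theta)$. Let $\varpi$ be a compactly supported Lipschitz prior density with $\mathcal I(\varpi)=\int|\nabla\varpi|^2/\varpi<\infty$. Every bounded estimator satisfies

$$d=\mathbb E\langle\widehat\theta-\theta,\ \mathsf S+\nabla\log\varpi(\theta)\rangle,\tag{10}$$

and every estimator satisfies

$$\mathbb E|\widehat\theta-\theta|^2\ge\frac{d^2}{\sup_\theta\operatorname{tr}\mathcal J(\theta)+\mathcal I(\varpi)},$$

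where the supremum is over the support of $\varpi$.

The product of the densities $b^{-1}\cos^2\{\pi\theta_k/(2b)\}$ on $[-b,b]$ has $\mathcal I(\varpi)=\pi^2d/b^2$. All the models to which we apply this lemma are images of smooth Gaussian or Bernoulli families under kernels that do not depend on the parameter, and are therefore regular.
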